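\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}

\title{Large and moderate deviations in Quadratic Unconstrained Binary Optimization with i.i.d.\ coefficients of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that the optimum per particle of a random instance of Quadratic Unconstrained Binary Optimization (QUBO) with $N$ variables differs from its mean by more than $z$. The coefficients are i.i.d.\ with a fixed law of mean zero and finite variance. They may be diluted, provided that the average degree diverges.

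With no other assumption on this law, we determine the logarithm of the probability up to $o(Nz^2)$ at all scales $N^{-1/2}\ll z=O(1)$. Downward deviations of the maximum always have the same rate as for Gaussian coefficients, as long as $z$ stays away from the limiting maximum and below it. Upward deviations are those of the Gaussian model plus an independent sum of the large positive coefficients.

In particular, without dilution, the minimum and the maximum converge exponentially fast if and only if $\E\exp(c|J_{1,1}|^{2/3})<\infty$ for some $c>0$. This answers a question of Isopi, Scoppola and Troiani. Their large deviation rates are the Gaussian ones if and only if this holds for every $c$. We find the exponent that replaces $2/3$ for polynomial dilutions and scales. For fixed $z$, the same two criteria hold for the Sherrington--Kirkpatrick maximum, the second for its upward deviations.
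\end{abstract}

\section{Introduction}

Given a real $N\times N$ matrix $J$ and a normalizing constant $W$, let
\begin{equation}\label{eq:H}
H(J,\eta)=W\sum_{1\le i,j\le N}J_{i,j}\eta_i\eta_j .
\end{equation}
QUBO is the problem of optimizing \eqref{eq:H} over $\eta\in\{0,1\}^N$. With random $J$ it is a standard benchmark for optimization algorithms, and also the ground state problem of a mean field lattice gas. Taking $\eta\in\{-1,1\}^N$ instead gives the Sherrington--Kirkpatrick (SK) model.

The typical value of the optimum is well understood. For Gaussian couplings its limit follows from Panchenko's extension of the Parisi formula \cite{P05,P18}; see also \cite{ST}. That the limit does not depend on the law of the couplings was shown for spins in \cite{CH,C05}, and for QUBO by Isopi, Scoppola and Troiani \cite{IST}. The latter authors also obtained exponentially fast convergence for strictly subgaussian couplings. Their first open problem asks for the weakest assumption under which this happens. Behind it lies a broader question: are the \emph{probabilities} of atypical optima universal too?

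For spin models with Gaussian couplings, upward large deviations are described in \cite{T07,CGKLM}. In an external field, fluctuations on the central limit scale are described in \cite{CDP,CHL}. For other couplings, random matrix theory suggests that little should be universal. The largest eigenvalue of a Wigner matrix has the Gaussian rate function for strictly subgaussian entries \cite{GH}, but not for all subgaussian entries \cite{AGH}. For tails $\exp(-t^\theta)$ with $\theta<2$, its deviations are not even exponentially unlikely \cite{Au}. General inequalities for suprema of empirical processes \cite{Ad} come within a logarithm of the sufficiency half of our $2/3$ criterion for $\max|H|$, but they do not identify rates.

We show that deviations in QUBO have exactly two sources. The first is collective, and its cost does not depend on the law of the couplings or on the dilution. The second is a small number of very large positive couplings. Large negative couplings have no effect on the maximum, because the optimizer avoids them by emptying a few sites. Thus even when the couplings have only two moments, the lower tail of the maximum is that of the Gaussian model, with the exact constant. Without dilution, one coupling of size $N^{3/2}$ raises the maximum per particle by a constant, and this produces the exponent $2/3$.

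For sums of independent variables, the competition between a Gaussian mechanism and one big jump goes back to Nagaev \cite{N}; see also \cite{L}. Here the collective part is a nonlinear function of the couplings. At fixed $z$ we treat it by a multiplicative version of Lindeberg's method. That method compares optima only up to $o(N)$, which is too coarse when $z\to0$. For those scales we prove chaos in disorder for the lattice gas at zero temperature. We then use it to compute the moment generating function of the non-Gaussian optimum directly.

The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:open} lists some remaining questions.

\section{Main results}\label{sec:main}

Fix a random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The $J_{i,j}$ are independent. Each is a copy of $\xi$ with probability $\rho=\rho(N)$, and is zero otherwise. Throughout,
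\[
d:=\rho N\longrightarrow\infty,\qquad W=d^{-1/2}.
\]
The undiluted model has $\rho=1$. The dilutions considered in \cite{IST} are $\rho=N^{\delta-2}$ with $\delta\in(1,2]$. Set
\[
m_{\max,N}=\frac1N\max_{\eta\in\{0,1\}^N}H(J,\eta),\qquad
\Delta_N=m_{\max,N}-\E m_{\max,N}.
\]
Let $\bar m>0$ be the limit of $\E m_{\max,N}$ in the undiluted Gaussian model. Simulations give $\bar m\approx0.42$ \cite{IST}.

\begin{remark}
All statements are given for the maximum. Those for the minimum follow on replacing $\xi$ by $-\xi$.
\end{remark}

We call a positive sequence $z=z_N$ a \emph{scale} if it is bounded and $Nz^2\to\infty$. The contribution of the large positive couplings at scale $z$ is
\begin{equation}\label{eq:S}
S=S_N(z)=\frac1N\sum_{i,j}WJ_{i,j}\,\one\{WJ_{i,j}>1/z\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are a locally Lipschitz function $I:(-\bar m,\infty)\to[0,\infty)$ and a constant $\sigma^2>0$, neither depending on $\xi$ or $\rho$, with the following properties. The function $I$ decreases on $(-\bar m,0]$ and increases on $[0,\infty)$. It satisfies $I(z)\ge z^2/2$, and $I(z)\sim z^2/(2\sigma^2)$ as $z\to0$. For every scale $z$:
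\begin{enumerate}[label=(\alph*)]
\item if $\limsup z_N<\bar m$, then
\[
\log\PP(\Delta_N<-z)=-NI(-z)+o(Nz^2);
\]
\item in all cases,
\[
\log\PP(\Delta_N>z)=\log\E\exp\bigl(-NI((z-S)_+)\bigr)+o(Nz^2).
\]
\end{enumerate}
\end{theorem}

The function $I$ is the rate function of the Gaussian model, whose existence is part of the proof. The constant $\sigma^2$ is expressed through the Parisi equation in \eqref{eq:sigma}. The law of the couplings enters only through the sum of i.i.d.\ variables \eqref{eq:S}. This leads to necessary and sufficient conditions.

\begin{theorem}\label{thm:iff}
Let $\rho=N^{\delta-2}$ with $\delta\in(1,2]$, and let $\zeta\in[0,1/2)$. Consider the scales $z=xN^{-\zeta}$, $x>0$, and put
\[
\theta=\frac{2-4\zeta}{1+\delta-2\zeta}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\E\exp(c\xi_+^\theta)<\infty$ for some $c>0$, then
\[
\limsup_{N\to\infty}\frac1{Nz^2}\log\PP(|\Delta_N|>z)<0
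\]
for every $x>0$. Otherwise this inequality fails for every $x>0$.
\item We have $\log\PP(\Delta_N>z)\sim-NI(z)$ for every $x>0$ if and only if $\E\exp(c\xi_+^\theta)<\infty$ for every $c>0$.
\end{enumerate}
\end{theorem}

The case $\zeta=0$ settles the problem posed in \cite{IST}. Deviations of any fixed size of both the minimum and the maximum per particle are exponentially unlikely exactly when $|\xi|^{2/(1+\delta)}$ has an exponential moment. Without dilution the exponent is $2/3$.

For regular tails, Theorem~\ref{thm:main} gives one formula that covers all scales.

\begin{theorem}\label{thm:weibull}
Suppose that $-\log\PP(\xi>t)\sim\kappa t^\theta$ as $t\to\infty$, with $\kappa>0$ and $\theta\in(0,1)$. Then, for every scale $z$,
\begin{equation}\label{eq:weibull}
-\log\PP(\Delta_N>z)\sim\min_{0\le y\le z}\Bigl\{NI(z-y)+\kappa\bigl(yN\sqrt d\bigr)^\theta\Bigr\}.
\end{equation}
If instead $\E e^{c\xi}<\infty$ for some $c>0$, then $-\log\PP(\Delta_N>z)\sim NI(z)$ for every scale $z$.
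\end{theorem}

The last sentence covers the uniform and exponential couplings used in benchmarks and in the simulations of \cite{IST}.

\begin{remark}
For $\rho=1$, $\theta=2/3$ and fixed $z$, the rate is $\min_{0\le y\le z}\{I(z-y)+\kappa y^{2/3}\}$. It equals $I(z)$ for small $z$, since $I$ is locally Lipschitz. It is strictly smaller than $I(z)$ for large $z$, since $I(z)\ge z^2/2$. At the critical exponent, universality therefore breaks down at a positive and finite deviation.
\end{remark}

At fixed $z$ the method also applies to spins. Both tails of $\xi$ now matter.

\begin{theorem}\label{thm:SK}
Let $\rho=N^{\delta-2}$ with $\delta\in(1,2]$, and let $\theta=2/(1+\delta)$. Define $\Delta_N^{\rm SK}$ like $\Delta_N$, with $\eta\in\{-1,1\}^N$.
\begin{enumerate}[label=(\alph*)]
\item The probability $\PP(|\Delta_N^{\rm SK}|>z)$ is exponentially small in $N$ for every fixed $z>0$ if and only if $\E\exp(c|\xi|^\theta)<\infty$ for some $c>0$.
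\item The limit of $N^{-1}\log\PP(\Delta_N^{\rm SK}>z)$ exists and equals that of the undiluted Gaussian model for every fixed $z>0$ if and only if $\E\exp(c|\xi|^\theta)<\infty$ for every $c>0$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

We write $e=(i,j)$, $\eta_e=\eta_i\eta_j$ and $|\eta|=\sum_i\eta_i$. For an array $y=(y_e)$ let
\[
H_y(\eta)=\sum_ey_e\eta_e,\qquad F(y)=\max_\eta H_y(\eta),\qquad \|y\|_1=\sum_e|y_e|.
\]
The function $F$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. For a random array $Y$ put $\Delta_Y=(F(Y)-\E F(Y))/N$. The normalized couplings are $X=WJ$, so that $\Delta_N=\Delta_X$. Unless stated otherwise, $G$ is an array of independent centered Gaussians of variance $1/N$.

Given a scale $z$, we put $v=Nz^2$. A probability $p_N$ is \emph{negligible} if $v^{-1}\log p_N\to-\infty$. Constants $C$ do not depend on $N$.

We begin with two general lemmas. In both, the $Y_e$ take values in $\R$ or $\R^2$.

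\begin{lemma}\label{lem:mgf}
Let the $Y_e$ be independent with $|Y_e|\le b$, and let $f$ be $L$-Lipschitz for $\|\cdot\|_1$. If $|s|b\le1$, then
\[
\log\E e^{s(f(Y)-\E f(Y))}\le C_Ls^2\sum_e\E|Y_e|^2 .
\]
\end{lemma}

\begin{proof}
Reveal the entries one at a time. The martingale difference belonging to $e$ is bounded by $2Lb$ and has conditional variance at most $L^2\E|Y_e|^2$. Now use $e^x\le1+x+C_Lx^2$ for $|x|\le2L$.
\end{proof}

Part (a) of the next lemma is the argument of \cite{C05,IST}. Part (b) is its multiplicative version.

\begin{lemma}\label{lem:lind}
Let the $Y_e$ be i.i.d.\ and centered, with $N\operatorname{Cov}(Y_e)\to\Sigma$ and
\begin{equation}\label{eq:lind}
N\,\E\bigl[|Y_e|^2;\,|Y_e|>\eps\bigr]\to0\qquad\text{for every }\eps>0.
\end{equation}
Let the $G_e$ be independent centered Gaussians of covariance $\Sigma/N$. Let $f(y)=\max_{a\in T}\sum_ea_e\cdot y_e$, where $T$ is a nonempty set of at most $4^N$ arrays with coordinates in $[-1,1]$.
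\begin{enumerate}[label=(\alph*)]
\item We have $\E f(Y)-\E f(G)=o(N)$.
\item Suppose that $\|Y_e\|_\infty\to0$. Fix $\eps,K>0$ and a half-line $A$, with $\eps$-neighborhood $A^\eps$. Then
\[
\PP(f(Y)/N\in A)\le e^{o(N)}\bigl(\PP(f(G)/N\in A^\eps)+e^{-KN}\bigr),
\]
and the same holds with $Y$ and $G$ exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_\beta(y)=\beta^{-1}\log\sum_{a\in T}\exp(\beta\sum_ea_e\cdot y_e)$, so that $|f-f_\beta|\le N\beta^{-1}\log4$. For fixed $\beta$, the first three derivatives of $f_\beta$ in one entry are bounded, being multiples of cumulants of bounded variables. Replace the $Y_e$ by the $G_e$ one at a time. The remainder in the second order Taylor expansion at $y_e=0$ is at most $C\min(|y_e|^2,|y_e|^3)$. Hence each replacement changes $\E f_\beta$ by $o(1/N)$. Letting $N\to\infty$ and then $\beta\to\infty$ proves (a).

For (b), choose a smooth $\varphi:\R\to[-K,0]$ that equals $0$ on $A$ and $-K$ outside $A^\eps$. The first three derivatives of $U=N\varphi(f_\beta/N)$ in $y_e$ are bounded. Let $U_0$ be the value of $U$ at $y_e=0$. Then
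\[
e^U=e^{U_0}\bigl(1+p\cdot y_e+y_e\cdot Qy_e+O(|y_e|^3e^{C|y_e|})\bigr),
\]
where $p$ and $Q$ are bounded and depend only on the other entries. Integrating $y_e$ against either law gives $e^{U_0}(1+\operatorname{tr}(Q\Sigma)/N+o(1/N))$, uniformly in the other entries. Each replacement therefore multiplies $\E e^U$ by $1+o(1/N)$, and all of them together by $e^{o(N)}$. Letting $\beta\to\infty$ gives
\[
\E e^{N\varphi(f(Y)/N)}=e^{o(N)}\,\E e^{N\varphi(f(G)/N)},
\]
which implies both inequalities.
\end{proof}

We shall also use a continuity estimate. If $\eta$ and $\eta'$ differ in at most $rN$ sites, then $H_G(\eta)-H_G(\eta')$ has variance at most $2rN$. Taking the maximum over all such pairs,
\begin{equation}\label{eq:modulus}
\PP\bigl(\max|H_G(\eta)-H_G(\eta')|>\eps N\bigr)\le2\cdot4^Ne^{-\eps^2N/(4r)}.
\end{equation}

\subsection{The Gaussian rate function}

In this subsection $F_N=F(G)$. The comparison with independent blocks used below is that of Guerra and Toninelli \cite{GT}.

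\begin{proposition}\label{prop:gauss}
There is a locally Lipschitz function $I$ on $(-\bar m,\infty)$, decreasing before $0$ and increasing after $0$, with $I(0)=0$ and $I(z)\ge z^2/2$, such that
\begin{align*}
N^{-1}\log\PP\bigl(F_N>N(\bar m+z)\bigr)&\to-I(z)&&(z>0),\\
N^{-1}\log\PP\bigl(F_N\le N(\bar m+z)\bigr)&\to-I(z)&&(-\bar m<z<0).
\end{align*}
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the standard normal distribution function, and put
\[
g_N(x)=N^{-1/2}\mathcal N^{-1}\bigl(\PP(F_N\le Nx)\bigr),\qquad x>0.
\]
As a function of the standard Gaussian vector $\sqrt NG$, the maximum $F_N$ is convex and $\sqrt N$-Lipschitz. So $g_N$ is concave by Ehrhard's inequality \cite{E}, and $g_N(x)-x$ is nondecreasing by the Gaussian isoperimetric inequality. Since $F_N\ge\sum_eG_e$, we have $g_N(x)\le x$.

By a union bound, with probability at least $1/2$ we have $H_G(\eta)\le2|\eta|$ for all $\eta$. On this event, subtracting $1/(Nx)$ from every entry makes the maximum at most $Nx$, because $2a-a^2/x\le x$. This operation translates $\sqrt NG$ by a vector of length $\sqrt N/x$. A translation changes $\mathcal N^{-1}$ of the Gaussian measure of a set by at most its length. Hence $g_N(x)\ge-1/x$.

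The sequence $(g_N)$ is therefore precompact for locally uniform convergence. Every limit $g$ is concave, has slope at least $1$, and vanishes at $\bar m$. If the limit is unique, the proposition holds with $I(z)=g(\bar m+z)^2/2$. Let $g$ and $g'$ be two limits, along indices denoted by $n$ and $N$ respectively. It suffices to show that $g'\le g$.

Fix $n$ and let $k=\lfloor N/n\rfloor$. Take $k$ independent Gaussian models of size $n$. In the $j$-th model, let $F^j(a)$ be the maximum over $|\eta|=a$. Consider the configurations of $kn$ sites in which all $k$ blocks have the same number of particles. On this set, the Hamiltonian of size $kn$ has the same variance as the sum of the $k$ block Hamiltonians. Its covariances are smaller, by convexity of the square. Leaving the remaining sites empty, we obtain from Slepian's inequality that
\begin{equation}\label{eq:slepian}
F_N\quad\text{stochastically dominates}\quad\sqrt{kn/N}\,\max_{0\le a\le n}\sum_{j\le k}F^j(a).
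\end{equation}

\emph{Upper tail.} For $\bar m<x'<x$ and large $N$, \eqref{eq:slepian} gives
\[
\PP(F_N>Nx')\ge\max_a\PP(F^1(a)>nx)^k\ge\Bigl(\frac{\PP(F_n>nx)}{n+1}\Bigr)^k.
\]
Letting $N\to\infty$ and then $n\to\infty$ yields $g'(x')\le g(x)$.

\emph{Lower tail.} Let $0<x'<x<x+2\eps<\bar m$, with $\eps<1$. Choose a set $A\subset\{0,\dots,n\}$ of at most $L+1$ points that comes within $n/L$ of every integer in this range. The function
\[
\phi(y)=\PP\bigl(F^1(a)\le ny_a\text{ for all }a\in A\bigr),\qquad y\in\R^A,
\]
is nondecreasing, and it is log-concave by Pr\'ekopa's theorem. Let $\phi_*$ be its value at the constant vector $x+\eps$. Let $V^j$ be the vector $(F^j(a)/n)_{a\in A}$ rounded up to $(\eps\mathbb Z)^A$.

If $\sum_jF^j(a)\le knx$ for all $a$, log-concavity gives $\prod_j\phi(V^j)\le\phi_*^k$. Also $\PP(V^1=y)\le\phi(y)$. By \eqref{eq:slepian} and Markov's inequality, for large $N$,
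\[
\PP(F_N\le Nx')\le\bigl(\phi_*^{1-\eps}\,\E\phi(V^1)^{-(1-\eps)}\bigr)^k
\le\Bigl(\phi_*^{1-\eps}\sum_y\PP(V^1=y)^\eps\Bigr)^k.
\]
The last sum is bounded uniformly in $n$, since $\PP(\|V^1\|_\infty>u+1)\le2^{n+1}e^{-nu^2/2}$. By \eqref{eq:modulus},
\[
\phi_*\le\PP\bigl(F_n\le n(x+2\eps)\bigr)+2\cdot4^ne^{-\eps^2nL/4}.
\]
Let $N$, $n$ and $L$ tend to infinity in this order. We obtain $g'(x')^2\ge(1-\eps)g(x+2\eps)^2$. Both $g'(x')$ and $g(x+2\eps)$ are negative, so continuity gives $g'\le g$ here as well.
\end{proof}

\subsection{Chaos in disorder for the Gaussian lattice gas}

Let $G^t$ be a second Gaussian array with the law of $G$, whose entries have correlation $t$ with the corresponding entries of $G$.

\begin{proposition}\label{prop:chaos}
For each $t\in(0,1)$ there is $R(t)>0$ such that, for every sufficiently small $\eps>0$,
\[
\limsup_{N\to\infty}\frac1N\E\max\Bigl\{H_G(\eta)+H_{G^t}(\eta'):\ \Bigl|\frac{\eta\cdot\eta'}N-R(t)\Bigr|\ge\eps\Bigr\}<2\bar m .
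\]
\end{proposition}

We follow the strategy used for spins in \cite{Ch17,CHL}, and write the Parisi functional in terms of martingales as in \cite{M}. For the lattice gas, the density of particles must also be controlled.

Let $\mathcal U$ be the set of nonnegative, nondecreasing, right continuous, integrable functions on $[0,1)$. For $\gamma\in\mathcal U$, let $\Phi$ solve the Parisi equation
\[
\Phi_s+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=x_+ .
\]
If $\Psi$ is the solution with coefficient $\gamma/2$ and terminal value $|x|$, then
\[
\Phi(s,x)=\frac x2+\frac18\int_s^1\gamma+\frac12\Psi\Bigl(s,x+\frac12\int_s^1\gamma\Bigr).
\]
We may therefore use the standard properties of $\Psi$ from \cite{AC} and \cite[Proposition~2]{CHL}. The function $\Phi$ is continuous, it is convex in $x$, and $\Phi-x_+$ is bounded. The derivative $u=\Phi_x$ lies in $[0,1]$. Its $x$-derivatives are bounded and continuous on $[0,T]\times\R$ for every $T<1$.

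For $a\in(0,1)$ and $\lambda\in\R$, put
\[
\cP_a(\gamma,\lambda)=\Phi(0,\lambda)-\lambda a-\frac a2\int_0^1s\gamma(s)\,ds .
\]
Let $\mathcal E(a)$ be the limit of $N^{-1}\E\max H_G$ over configurations of density within $\eps$ of $a$, as $N\to\infty$ and then $\eps\to0$. Panchenko's formula \cite[Theorem~2 and Lemma~2]{P18} gives
\begin{equation}\label{eq:parisi}
\mathcal E(a)=\sqrt{2a}\,\inf_{\gamma\in\mathcal U,\ \lambda\in\R}\cP_a(\gamma,\lambda),\qquad \bar m=\max_a\mathcal E(a).
\end{equation}
Indeed, at inverse temperature $\beta/\sqrt{2a}$, with overlaps divided by $a$, that formula has the constraint $\gamma\le\beta$ and a terminal value within $\beta^{-1}\log2$ of $x_+$. One then lets $\beta\to\infty$.

By \eqref{eq:modulus}, $\mathcal E$ is continuous on $[0,1]$, and it vanishes at both endpoints. The infimum in \eqref{eq:parisi} is concave in $a$, being an infimum of affine functions. So $\log\mathcal E$ is strictly concave where $\mathcal E>0$. Hence $\mathcal E$ has a \emph{unique} maximizer $\alpha\in(0,1)$. We write $\cP=\cP_\alpha$ from now on.

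Let $(\mathcal F_s)$ be the filtration of a planar Brownian motion, and let $B$ be a standard real Brownian motion in this filtration. For an $\mathcal F_1$-measurable variable $\tau\in[0,1]$, set $\tau_s=\E[\tau\mid\mathcal F_s]$ and
\[
\cJ(\tau)=\E[\tau B_1]+\lambda(\E\tau-\alpha)+\frac12\int_0^1\gamma(s)\bigl(\E\tau_s^2-\alpha s\bigr)\,ds .
\]
Let $dZ_s=\gamma(s)u(s,Z_s)\,ds+dB_s$ with $Z_0=\lambda$. Put $M_s=u(s,Z_s)$ and $\chi_s=u_x(s,Z_s)\ge0$. By It\^o's formula, for $s<1$,
\begin{equation}\label{eq:ito}
dM_s=\chi_s\,dB_s,\qquad d\chi_s=-\gamma(s)\chi_s^2\,ds+u_{xx}(s,Z_s)\,dB_s .
\end{equation}
Let $M_1=\lim_{s\uparrow1}M_s$ and $\Gamma(s)=\E M_s^2/\alpha$.

\begin{lemma}\label{lem:stable}
We have $\cP(\gamma,\lambda)=\sup_\tau\cJ(\tau)=\cJ(M_1)$, and $M_1\in\{0,1\}$ almost surely. Every maximizing sequence for $\cJ$ converges to $M_1$ in $L^2$.
\end{lemma}

\begin{proof}
Let $Z^\tau_s=\lambda+B_s+\int_0^s\gamma(s')\tau_{s'}\,ds'$. It\^o's formula for $\Phi(s,Z_s^\tau)$ gives
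\begin{equation}\label{eq:deficit}
\cP(\gamma,\lambda)-\cJ(\tau)=\E\bigl[(Z_1^\tau)_+-\tau Z_1^\tau\bigr]+\frac12\int_0^1\gamma(s)\,\E\bigl(\tau_s-u(s,Z_s^\tau)\bigr)^2ds .
\end{equation}
Both terms are nonnegative. Both vanish for $\tau=M_1$, since by convexity $M_1$ is a subgradient of $x_+$ at $Z_1$. If $\gamma=0$, then $M_1=\one\{\lambda+B_1>0\}$ and the right side equals $\E[|\lambda+B_1|\,|\tau-M_1|]$. The lemma follows in this case.

Otherwise $\gamma$ is positive near $1$. Along a maximizing sequence, \eqref{eq:deficit} and Gronwall's inequality give $\sup_{s\le T}|Z_s^\tau-Z_s|\to0$ in $L^2$, for every $T<1$. Hence $\int_0^T\gamma\,\E(\tau_s-M_s)^2ds\to0$. The expectation here is nondecreasing in $s$, so $\tau_s\to M_s$ in $L^2$ for every $s<1$.

In particular the maximizer is unique. As $\cJ$ is convex, both $M_1\pm M_1(1-M_1)$ are maximizers, and so $M_1\in\{0,1\}$. Finally,
\[
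\E|\tau-M_1|=\E(\tau-M_1)(1-2M_1)\le\E|\tau_s-M_s|+2\E|M_1-M_s|.
\]
Pass to the limit along the sequence, and then let $s\uparrow1$.
\end{proof}

For $\gamma\in\mathcal U$, let $q=\inf\{s:\gamma(s)>0\}$, with $q=1$ if $\gamma=0$.

\begin{lemma}\label{lem:min}
The functional $\cP$ has a minimizer in $\mathcal U\times\R$. At a minimizer, $\Gamma(0)=\alpha$ and $\Gamma(q)=q$.
\end{lemma}

\begin{proof}
Consider first a minimizer under the constraint $\gamma\le L$, where $L\le\infty$. The functional $\cJ$ is affine in $(\gamma,\lambda)$. By Lemma~\ref{lem:stable}, the directional derivatives of $\cP$ are therefore those of $\cJ(M_1)$ with $M_1$ held fixed.

Varying $\lambda$ gives $\E M_1=\alpha$, whence $\Gamma(0)=\alpha$ and $\Gamma(1)=1$. Next, move part of the Stieltjes measure $d\gamma$ to another point of $[0,1)$; here $d\gamma$ includes the mass $\gamma(0)$ at $0$. This shows that every point of its support minimizes $y\mapsto\int_y^1(\Gamma(s)-s)\,ds$. That function has derivative $-\alpha$ at $0$. Thus $\Gamma(y)=y$ on the support. In particular $q=\Gamma(q)\ge\alpha$.

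These identities bound $\int\gamma$ independently of $L$. By \eqref{eq:ito},
\[
\alpha\int_0^1\gamma=\alpha\int(1-\Gamma(y))\,d\gamma(y)=\int_0^1\gamma(s)\,\E\chi_s^2\,ds\le\chi_0\le(2\pi\alpha)^{-1/2}.
\]
The last inequality holds because $u(0,\cdot)$ is the convolution of a monotone $[0,1]$-valued function with a Gaussian density of variance $q\ge\alpha$.

For finite $L$ a minimizer $(\gamma_L,\lambda_L)$ exists. Indeed, $\cP$ is Lipschitz on $L^1\times\R$, the admissible $\gamma$ form a compact set, and the choices $\tau=0$ and $\tau=1$ give coercivity in $\lambda$. The same choices, with the bound above, show that $\lambda_L$ stays bounded. By Helly's theorem, along a sequence $L\to\infty$ we have $\lambda_L\to\lambda$ and $\gamma_L\,ds\to\gamma\,ds+c\delta_1$ weakly, with $\gamma\in\mathcal U$.

For $\{0,1\}$-valued $\tau$ we have $\E\tau_1^2=\E\tau$. So the value of $\cJ(\tau)$ at $(\gamma_L,\lambda_L)$ converges to its value at $(\gamma,\lambda+c/2)$. By Lemma~\ref{lem:stable},
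\[
\cP(\gamma,\lambda+c/2)\le\lim\cP(\gamma_L,\lambda_L)=\inf\cP .
\]
The identities for this minimizer are the case $L=\infty$.
\end{proof}

Fix a minimizer. On $[0,q]$ we have $Z_s=\lambda+B_s$. Since $u(q,\cdot)$ is not constant, $\operatorname{Var}M_q>0$; equivalently, $\Gamma(0)<\Gamma(q)$. Moreover $\Gamma$ is convex on $[0,q]$, because $\alpha\Gamma'=\E\chi_s^2$ and $\chi$ is a martingale there. For $t\in(0,1)$, the convex function $r\mapsto\Gamma(tr)-r$ is thus positive at $0$ and negative at $q$. It has exactly one zero $r(t)$ in $[0,q]$, and $r(t)\ge\alpha$. We define
\begin{equation}\label{eq:sigma}
R(t)=\alpha\,r(t),\qquad\sigma^2=\int_0^1R(t)^2\,dt\ \in[\alpha^4,\alpha^2].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
Suppose that the claim fails. By compactness and Gaussian concentration, there is a value of $(|\eta|,|\eta'|,\eta\cdot\eta')/N$ with the following two properties. Its last coordinate differs from $R(t)$, and the expected maximum over each of its neighborhoods, divided by $N$, has upper limit $2\bar m$. By uniqueness of $\alpha$, this value is $(\alpha,\alpha,\alpha r)$ for some $r\in[0,1]$. We show that $r=r(t)$, which is a contradiction.

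We use the Guerra--Talagrand bound in the form of \cite[Lemmas~1 and~2]{P18}. In terms of the $2\times2$ overlap matrix, the covariance of the coupled Hamiltonian is
\[
N(R_{11}^2+R_{22}^2+tR_{12}^2+tR_{21}^2).
\]
Those lemmas are stated for $t=1$. Their proof uses only the convexity of the four terms and the existence of the Gaussian fields along the chosen path, so it applies for our $t$. Take the path $Q$ below, and put
\[
Q(s)=\alpha\begin{pmatrix}s&s\wedge r\\s\wedge r&s\end{pmatrix},\qquad
c(s)=t\,\one\{s<r\},\qquad
A(s)=\begin{pmatrix}1&c(s)\\c(s)&1\end{pmatrix}.
\]
The fields are $\sqrt{2\alpha}\,(B,B')$, where the Brownian motions $B,B'$ have covariation $c(s)\,ds$. For $\mu\in\R$ let
\[
\psi(x,x')=\max_{\tau,\tau'\in\{0,1\}}\bigl\{\tau(x+\lambda)+\tau'(x'+\lambda)+\mu\tau\tau'\bigr\}.
\]
At zero temperature, and in the stochastic control representation (see \cite{Ch17}), the bound for a step function $\hat\gamma\in\mathcal U$ reads
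\begin{align*}
\frac{2\bar m}{\sqrt{2\alpha}}\le{}&\sup_w\E\Bigl[\psi\Bigl((B_1,B_1')+\int_0^1\hat\gamma Aw\,ds\Bigr)-\frac12\int_0^1\hat\gamma\,w\cdot Aw\,ds\Bigr]\\
&-2\lambda\alpha-\mu\alpha r-\alpha\int_0^1s(1+c)\hat\gamma\,ds .
\end{align*}
Here $w$ ranges over progressively measurable $[0,1]^2$-valued processes. By continuity in $L^1$ we may take $\hat\gamma=\gamma/(1+c)$, which belongs to $\mathcal U$.

Given $w$, let $(\tau,\tau')$ attain the maximum defining $\psi$, and put $\pi_s=(\tau_s,\tau'_s)$. We have
\[
\pi\cdot Aw-\tfrac12w\cdot Aw\le\tfrac12\pi\cdot A\pi,\qquad
\frac{\pi_s\cdot A\pi_s}{1+c}=\tau_s^2+\tau_s'^2-\frac c{1+c}(\tau_s-\tau_s')^2 .
\]
Let $\cJ'$ and $M'$ be defined using $B'$. Since $\bar m=\sqrt{2\alpha}\,\cP(\gamma,\lambda)$, we obtain
\[
2\cP(\gamma,\lambda)\le\sup_{\tau,\tau'}\Bigl\{\cJ(\tau)+\cJ'(\tau')-\frac t{2(1+t)}\int_0^r\gamma\,\E(\tau_s-\tau'_s)^2ds+\mu(\E\tau\tau'-\alpha r)\Bigr\}.
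\]
Choose pairs within $\mu^2$ of this supremum, and let $\mu\to0$ from each side. Both components are maximizing sequences, so they converge to $M_1$ and $M_1'$ by Lemma~\ref{lem:stable}. The integral tends to zero, and $\mu(\E\tau\tau'-\alpha r)\ge-\mu^2$. Consequently
\[
\int_0^r\gamma\,\E(M_s-M'_s)^2ds=0,\qquad\E M_1M_1'=\alpha r .
\]
By \eqref{eq:ito}, $\E(M_s-M'_s)^2\ge2(1-t)\operatorname{Var}M_s$, which is positive for $s\ge q$. The first identity therefore forces $r\le q$.

After time $r$, the martingales $M$ and $M'$ have no covariation. Before time $r$ there is no drift, and $\operatorname{Cov}(B_r,B'_r)=tr$. Hence
\[
\alpha r=\E\bigl[u(r,\lambda+B_r)u(r,\lambda+B'_r)\bigr]=\E\,u(tr,\lambda+B_{tr})^2=\alpha\Gamma(tr).
\]
Thus $r=r(t)$.
\end{proof}

\subsection{Truncated couplings}

We now compute the collective contribution at every scale. The covariance identity in the proof is a continuous-parameter form of the one in \cite{C08}. For Gaussian spin models, the link between fluctuations and chaos is the one used in \cite{CDP,CHL}.

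\begin{proposition}\label{prop:trunc}
We have $I(z)\sim z^2/(2\sigma^2)$ as $z\to0$. Further, let $z$ be a scale. Let the $Y_e$ be real, i.i.d.\ and centered, and suppose that $N\E Y_e^2\to1$, that \eqref{eq:lind} holds, and that $z\|Y_e\|_\infty\to0$. Then, for each $x>0$,
\[
\log\PP(\pm\Delta_Y>xz)=-NI(\pm xz)+o(v).
\]
For the minus sign we assume $\limsup xz<\bar m$.
\end{proposition}

\begin{proof}
By passing to subsequences, we may assume that $z$ converges. If its limit is positive, then $\|Y_e\|_\infty\to0$, and the estimate follows from Lemma~\ref{lem:lind} and Proposition~\ref{prop:gauss}.

Suppose that $z\to0$, and let $\Lambda(s)=\log\E e^{sN\Delta_Y}$. We claim that, for every fixed $K$,
\begin{equation}\label{eq:Lambda}
\Lambda'(s)=sN(\sigma^2+o(1))\qquad\text{uniformly for }|s|\le Kz .
\end{equation}
Let $w=e^{sF(Y)}/\E e^{sF(Y)}$, and write $\E_s[\,\cdot\,]=\E[w\,\cdot\,]$. By Lemma~\ref{lem:mgf}, $\E w^2\le e^{\Lambda(2s)}\le e^{Cv}$. By the Cauchy--Schwarz inequality, events of negligible probability remain negligible under $\E_s$.

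\emph{Step 1: a covariance identity.} Obtain $Y^t$ from $Y$ by keeping each entry with probability $t$ and resampling it otherwise, independently. Let $U,U'$ be two further independent copies of one entry. For a function $f$ of an array, let $\nabla_ef(y)$ be its value with $y_e$ replaced by $U$, minus its value with $y_e$ replaced by $U'$. Differentiating $\E f(Y)g(Y^t)$ in $t$ gives
\[
\operatorname{Cov}(f(Y),g(Y))=\frac12\int_0^1\sum_e\E\bigl[\nabla_ef(Y)\,\nabla_eg(Y^t)\bigr]dt .
\]
Take $f=e^{sF}$ and $g=F$. We have $|\nabla_eF|\le|U-U'|$. Since $|s|\,\|Y_e\|_\infty\to0$, we also have $\nabla_ee^{sF}=(1+o(1))se^{sF}\nabla_eF$ uniformly. Therefore
\begin{equation}\label{eq:cov}
\Lambda'(s)=\frac s2\int_0^1\sum_e\E_s\bigl[\nabla_eF(Y)\,\nabla_eF(Y^t)\bigr]dt+o(|s|N).
\end{equation}

\emph{Step 2: linearization.} Let $\eta(y)$ be a maximizer of $H_y$, with ties broken by a fixed rule. Let $Y'$ stand for either $Y$ or $Y^t$, and put
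\[
D_e=F(Y'\text{ with entry $e$ replaced by }U)-F(Y')-\eta_e(Y')(U-Y'_e).
\]
Then $0\le D_e\le|U-Y'_e|$. We show that
\begin{equation}\label{eq:D}
\sum_e\E_sD_e^2=o(N).
\end{equation}
Let $w_e$ be $w$ evaluated with $Y_e$ set to zero. It is independent of $(Y_e,Y'_e,U)$, and $|w/w_e-1|\le2|sY_e|\le1/2$ for large $N$. The variables $U$ and $Y'_e$ have the same law, and $\E U=0$. Conditioning on all entries other than $e$, we get
\[
\E_sD_e\le2\E[w_eD_e]=2\E[w_e\eta_e(Y')Y'_e]\le2\E_s[\eta_e(Y')Y'_e]+C|s|/N .
\]
Summing over $e$ gives $\sum_e\E_sD_e\le2\E_sF(Y')+C|s|N$. This is $O(N)$, because the inequalities of Jensen and Cauchy--Schwarz, with Lemma~\ref{lem:mgf}, give
\[
\E_sF(Y')\le\E F(Y')+z^{-1}\log\E_se^{zN\Delta_{Y'}}\le\E F(Y')+CNz .
\]
Now $D_e^2\le\eps D_e+(U-Y'_e)^2\one\{|U-Y'_e|>\eps\}$. By \eqref{eq:lind} and $w\le2w_e$, the last term has $\E_s$-expectation $o(1/N)$. As $\eps$ is arbitrary, \eqref{eq:D} follows.

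The quantity $\nabla_eF(Y')-\eta_e(Y')(U-U')$ is the difference between $D_e$ and its analogue for $U'$. Let $R_t=\eta(Y)\cdot\eta(Y^t)/N$, so that $\sum_e\eta_e(Y)\eta_e(Y^t)=N^2R_t^2$. By \eqref{eq:D} and the Cauchy--Schwarz inequality, \eqref{eq:cov} becomes
\[
\Lambda'(s)=sN\Bigl(\int_0^1\E_sR_t^2\,dt+o(1)\Bigr).
\]

\emph{Step 3: the overlap.} Fix $t\in(0,1)$ and a small $\eps>0$. Let $f$ be $F(Y)+F(Y^t)$ minus the constrained maximum of Proposition~\ref{prop:chaos}, formed with $(Y,Y^t)$. That proposition and Lemma~\ref{lem:lind}(a) give $\E f\ge cN$ for some $c>0$ and all large $N$. If $|R_t-R(t)|\ge\eps$, then $f=0$. Lemma~\ref{lem:mgf}, with parameter $-z$, gives
\[
\PP\bigl(|R_t-R(t)|\ge\eps\bigr)\le e^{-cNz+Cv}.
\]
This is negligible because $z\to0$. Hence $\E_sR_t^2\to R(t)^2$ uniformly in $|s|\le Kz$. Dominated convergence proves \eqref{eq:Lambda}.

\emph{Step 4: conclusion.} By \eqref{eq:Lambda}, $\Lambda(az)/v\to\sigma^2a^2/2$ for every real $a$. The G\"artner--Ellis theorem gives
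\begin{equation}\label{eq:mdp}
v^{-1}\log\PP(\pm\Delta_Y>xz)\to-x^2/(2\sigma^2).
\end{equation}
It remains to identify the behavior of $I$ at zero. Symmetric entries $\pm N^{-1/2}$ satisfy our hypotheses at every scale. Given a sequence $z^{(j)}\downarrow0$, let $z_N$ run through its values so slowly that the estimates already proved for each fixed $z^{(j)}$ hold with error $o(Nz_N^2)$. Comparison with \eqref{eq:mdp} gives $I(\pm z^{(j)})/(z^{(j)})^2\to1/(2\sigma^2)$. This proves the first assertion, and \eqref{eq:mdp} is then the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:decomp}

\emph{Separating the large entries.} Recall that $z$ is bounded and $d\to\infty$. We can therefore choose $\eps_N\to0$ so slowly that, with $b=\eps_N/z$,
\[
N\,\E[X_e^2;\,|X_e|>b]=\E[\xi^2;\,|\xi|>b\sqrt d]=o(\eps_N^2).
\]
Call an entry \emph{large} if $|X_e|>b$. Then
\begin{equation}\label{eq:large}
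N^2\PP(|X_e|>b)=o(v),\qquad N^2\E[|X_e|;\,|X_e|>b]=o(Nz).
\end{equation}
Let $X^L_e=X_e\one\{|X_e|>b\}$. Obtain $\tilde Y$ from $X$ by replacing each large entry with a fresh sample from the law of $X_e$ conditioned on $|X_e|\le b$. The entries of $\tilde Y$ are i.i.d.\ and independent of $X^L$, hence also of $S$. The centered array $Y=\tilde Y-\E\tilde Y$ satisfies the hypotheses of Proposition~\ref{prop:trunc}. By \eqref{eq:large}, $\E\|X-Y\|_1=o(Nz)$, so $\E F(X)-\E F(Y)=o(Nz)$.

The number $\nu$ of large entries is binomial with mean $o(v)$. Hence $\PP(\nu=0)=e^{-o(v)}$. Also $\PP(\nu>\eps v)\le(e\,\E\nu/(\eps v))^{\eps v}$ is negligible for every $\eps>0$. We can thus choose $k=o(v)$ such that $\PP(\nu>k)$ is negligible. On $\{\nu\le k\}$,
\begin{equation}\label{eq:close}
\|X-Y-X^L\|_1=o(Nz),\qquad \sum_e(X_e^L)_+\le NS+k/z=NS+o(Nz),
\end{equation}
where the error terms are deterministic.

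\emph{Forcing a few sites.} Condition on $X^L$, with $\nu\le k$. Let $A$ be the set of the at most $2k$ sites that occur in large entries. For any configuration, the terms of $H_Y$ involving a site of $A$ have a sum bounded in absolute value by $V=\max_{\omega\in\{0,1\}^A}V_\omega$, where
\[
V_\omega=\sum_j\Bigl|\sum_{i\in A}\omega_iY_{i,j}\Bigr|+\sum_{j\notin A}\Bigl|\sum_{i\in A}\omega_iY_{j,i}\Bigr|.
\]
We have $\E V_\omega\le C\sqrt{kN}=o(Nz)$. Moreover $V_\omega$ is a $1$-Lipschitz function of at most $4kN$ entries. Lemma~\ref{lem:mgf} with $s=Kz$, for any fixed $K>0$, gives
\[
\PP(V>\eps Nz\mid X^L)\le4^k\exp\bigl(-K\eps v+CK^2z^2k+o(v)\bigr)=e^{-K\eps v+o(v)}.
\]
So this probability is negligible for every $\eps>0$.

Changing a maximizer of $H_Y$ on $A$ lowers $H_Y$ by at most $2V$. Emptying $A$ removes all large entries from the energy, and filling $A$ includes all of them. Together with \eqref{eq:close}, this shows that for each $\eps>0$, outside an event of negligible probability,
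\begin{gather*}
\Delta_Y-\eps z\le\Delta_X\le\Delta_Y+S+\eps z,\\
\Delta_X\ge\Delta_Y+S-\eps z\quad\text{if no large entry is negative.}
\end{gather*}

The event that no large entry is negative has probability $e^{-o(v)}$. Both its indicator and $S$ are increasing functions of $X^L$, so we may apply Harris' inequality conditionally on $Y$. Uniformly in $y\in\R$, and up to negligible additive terms, we obtain
\begin{align}
e^{-o(v)}\PP(\Delta_Y+S>y+\eps z)&\le\PP(\Delta_X>y)\le\PP(\Delta_Y+S>y-\eps z),\label{eq:up}\\
e^{-o(v)}\PP(\Delta_Y<y-\eps z)&\le\PP(\Delta_X<y)\le\PP(\Delta_Y<y+\eps z).\label{eq:down}
\end{align}
For the first inequality in \eqref{eq:down} we restricted to $\{\nu=0\}$.

\emph{Conclusion.} The stated properties of $I$ were proved in Propositions~\ref{prop:gauss} and~\ref{prop:trunc}. We may again assume that $z$ converges. Then the functions $x\mapsto I(xz)/z^2$ converge to a continuous function, locally uniformly on the interior of their limiting domain. Part (a) follows from \eqref{eq:down} and Proposition~\ref{prop:trunc} on letting $\eps\to0$.

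By monotonicity in $y$, the same proposition gives
\[
\PP(\Delta_Y>y)=\exp\bigl(-NI(y_+)+o(v)\bigr)\qquad\text{uniformly for }y\le2z .
\]
Insert this in \eqref{eq:up} with $y=z$, conditioning on $S$. The shifts by $\eps z$ change the exponent by at most $c_\eps v+o(v)$, where $c_\eps\to0$ as $\eps\to0$. The negligible terms can be discarded, since the expectation in (b) is at least $e^{-NI(z)}\ge e^{-Cv}$. This proves (b). \qed

\subsection{Proof of Theorems~\ref{thm:iff} and~\ref{thm:weibull}}

We need two estimates for $S$. A single entry gives
\begin{equation}\label{eq:Slow}
\PP(S>y)\ge\rho\,\PP(\xi>yN\sqrt d)\qquad\text{if }Ny\ge1/z .
\end{equation}
Conversely, suppose that $\E\exp(c\xi_+^\theta)<\infty$ with $\theta\in(0,1]$. Then, for $0<c'<c$ and uniformly in $y>0$,
\begin{equation}\label{eq:Sup}
\PP(S>y)\le\exp\bigl(-c'(yN\sqrt d)^\theta+o(v)\bigr).
\end{equation}
Indeed, $\E[\exp(c'\xi^\theta);\,\xi>u]=o(u^{-2})$ as $u\to\infty$, and $x\mapsto x^\theta$ is subadditive. Hence
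\[
\E\exp\bigl(c'(SN\sqrt d)^\theta\bigr)\le\Bigl(1+\rho\,\E\bigl[e^{c'\xi^\theta};\,\xi>\sqrt d/z\bigr]\Bigr)^{N^2}=e^{o(v)},
\]
and \eqref{eq:Sup} follows from Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The exponent $\theta$ lies in $(0,1)$, and it is chosen so that $t_N=zN\sqrt d$ satisfies $t_N^\theta=x^{\theta-2}v$. For $\eps\in(0,1)$,
\begin{equation}\label{eq:sandwich}
e^{-NI(z)}\le\E e^{-NI((z-S)_+)}\le e^{-NI((1-\eps)z)}+\PP(S>\eps z).
\end{equation}
By \eqref{eq:Sup}, the last term is at most $e^{-c''v}$ for some $c''>0$ if the moment condition holds for some $c$. It is negligible if the condition holds for every $c$. Theorem~\ref{thm:main}(b) now gives both sufficiency claims for the upper tail. The lower tail is always at most $e^{-c''v}$ for some $c''>0$, by Theorem~\ref{thm:main}(a) applied to $\min(z,\bar m/2)$.

For necessity, Theorem~\ref{thm:main}(b) and \eqref{eq:Slow} give
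\[
\PP(\Delta_N>z)\ge e^{-o(v)}\PP(\xi>t_N),
\]
since $\log(1/\rho)=o(v)$. Suppose that the left side is at most $e^{-av+o(v)}$, with $a>0$. As $t_{N+1}/t_N\to1$, it follows that
\[
\liminf_{t\to\infty}\,-t^{-\theta}\log\PP(\xi>t)\ge a\,x^{2-\theta}.
\]
This proves necessity in (a). In (b) we may take $a=1/2$ for every $x$, and let $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weibull}]
The last assertion follows from \eqref{eq:sandwich} and from \eqref{eq:Sup} with $\theta=1$, because $zN\sqrt d/v\to\infty$.

For \eqref{eq:weibull}, put $h=(zN\sqrt d)^\theta$, and note that $\log(1/\rho)=o(h)$. We may assume that $z$ converges and that $h/v$ converges in $[0,\infty]$.

If $h/v\to\infty$, then $\PP(S>\eps z)$ is negligible for every $\eps>0$. Both sides of \eqref{eq:weibull} equal $NI(z)+o(v)$.

If $h/v$ has a positive finite limit, then \eqref{eq:Slow} and \eqref{eq:Sup} give $\log\PP(S>xz)=-\kappa x^\theta h+o(v)$ for every $x>0$. The integrand in Theorem~\ref{thm:main}(b) is nondecreasing in $S$, and it is constant for $S\ge z$. Partitioning $[0,z]$ into finitely many intervals and then refining the partition shows that the two sides of \eqref{eq:weibull} differ by $o(v)$. The right side is of order $v$.

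If $h/v\to0$, the right side of \eqref{eq:weibull} is asymptotic to $\kappa h$, since $I(y)\ge y^2/2$. Carry out the construction of Section~\ref{sec:decomp} at the smaller scale $z'=\sqrt{h/N}=o(z)$, for which $Nz'^2=h$. Lemma~\ref{lem:mgf} gives
\[
\PP(|\Delta_Y|>\eps z)\le2e^{-\eps Nzz'+Ch},
\]
which is negligible at this scale. By \eqref{eq:Slow} and \eqref{eq:Sup}, $\log\PP(S_N(z')>xz)\sim-\kappa x^\theta h$ for every $x>0$. Now \eqref{eq:up}, at scale $z'$ and with $y=z$, gives $\log\PP(\Delta_N>z)\sim-\kappa h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SK}}

In this subsection $F$ is the maximum over $\{-1,1\}^N$, and $\bar m$ is its Gaussian limit per spin. By Lemma~\ref{lem:lind}(a), $\E F(X)/N\to\bar m$.

The upper tail argument of Proposition~\ref{prop:gauss} applies on $(\bar m,\infty)$. All configurations now have the same variance, so no restriction on the blocks is needed. The remaining sites are handled by averaging over their spins. This adds only their diagonal entries, whose sum is independent of the rest and is nonnegative with probability at least $1/2$. Thus the Gaussian upper rate exists for $z>0$, is continuous, and is at least $z^2/2$.

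Construct $Y$ as in Section~\ref{sec:decomp}, at the constant scale $1$. Let $S'$ be the sum \eqref{eq:S} for $-J$. Outside an event of negligible probability,
\[
|\Delta_X-\Delta_Y|\le S+S'+o(1).
\]
By Lemma~\ref{lem:mgf}, $\Delta_Y$ converges to zero exponentially fast. By Lemma~\ref{lem:lind}, it has the Gaussian upper rate. Since $(N\sqrt d)^\theta=N$, applying \eqref{eq:Sup} to $S$ and $S'$ proves sufficiency in (a) and (b).

For necessity, average $H_X$ over the configurations with a prescribed value of $\eta_1\eta_2$. This gives
\[
F(X)\ge|X_{1,2}|-|X_{2,1}|-|\operatorname{tr}X| .
\]
The sum $|X_{2,1}|+|\operatorname{tr}X|$ is independent of $X_{1,2}$ and has expectation at most $2$. For large $N$, therefore,
\[
\PP(\Delta_N^{\rm SK}>z)\ge\tfrac12\rho\,\PP\bigl(|\xi|>(\bar m+z+1)N\sqrt d\bigr).
\]
If the left side is at most $e^{-aN+o(N)}$, then
\[
\liminf_{t\to\infty}\,-t^{-\theta}\log\PP(|\xi|>t)\ge a(\bar m+z+1)^{-\theta}.
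\]
This proves necessity in (a). For (b), take $a=z^2/2$ and let $z\to\infty$. \qed

\section{Conclusions and open problems}\label{sec:open}

For i.i.d.\ centered couplings of finite variance and diverging average degree, the deviations of the QUBO optimum in the range of Theorem~\ref{thm:main} depend on the law of the couplings only through their large entries of favorable sign. Several questions remain.

We have proved that $I$ exists and computed its quadratic behavior at zero, but we have not given a formula for it elsewhere. By Theorem~\ref{thm:main}, any such formula for the Gaussian model transfers at once to all the laws considered here.

The restriction to bounded scales leaves open the very large deviations, where more details of the law of $\xi$ must eventually appear. Our comparison with the Gaussian model also fails when the average degree stays bounded.

Finally, Theorem~\ref{thm:SK} concerns fixed deviations only. In the SK model without external field the analogue of $R(t)$ vanishes, so Proposition~\ref{prop:trunc} has no counterpart with a positive variance. It would be interesting to know at which scales the moderate deviations of that model are universal.

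\end{document}
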